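# On the block maxima method: limit laws of the PWM estimators for every extreme value index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability weighted moment (PWM) estimators based on block maxima are known to be asymptotically normal for an extreme value index $\gamma<1/2$, under a second-order condition or under moment conditions. We obtain a nondegenerate limit law for the PWM estimator of $\gamma$ for every real $\gamma$, jointly with the scale and location estimators when $\gamma<1$. The observations may be strongly mixing, and only the first-order condition is imposed on the upper tail. The form of the limit changes at $\gamma=1/2$, $1$ and $2$. For independent observations and $\gamma<1$, our condition on the lower tail is necessary and sufficient, and we find exactly which numbers of blocks are admissible.

## 1. Introduction

In the *block maxima* (BM) method a series of $n=km$ observations is cut into $k$ blocks of length $m$, and an extreme value distribution is fitted to the $k$ maxima. The fit is often made with the PWM estimators of Hosking, Wallis and Wood (1985). Since the maxima follow the fitted model only approximately, a justification of the method has to let both $k$ and $m$ grow.

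Ferreira and de Haan (2015) gave such a justification. They proved asymptotic normality for independent observations with $\gamma<1/2$, under a second-order condition whose rate function satisfies $\sqrt kA(m)\to\lambda\in\mathbb R$. Bobbia, Dombry and Varron (2021) approach the same setting by coupling. Bücher and Zanger (2023) treat disjoint and sliding blocks of mixing sequences, and Bücher and Staud (2024) extend this to U-statistics. For the PWM estimators both papers assume that the normalized maxima have bounded moments of an order above two, which again forces $\gamma<1/2$. For heavier tails, Diebolt et al. (2008) change the weights, and hence the estimator. The parallel theory for maximum likelihood is developed by Bücher and Segers (2018), Dombry and Ferreira (2019) and Carl, Padoan and Rizzelli (2025).

We keep the original estimators, on disjoint blocks, and improve these results in three ways.

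- All real $\gamma$ are covered, as in the table below.
- For strongly mixing sequences we need no second-order condition, no moment condition on the upper tail, no continuity and no positive extremal index.
- For independent observations and $\gamma<1$, the remaining condition is also necessary. It follows that the limit theorem holds throughout a domain of attraction if and only if $\log k=O(m)$. For a given distribution it holds for all $k,m\to\infty$ if and only if the negative part has a finite moment of some positive order.

| Index | Behaviour of $\hat\gamma$ | Limit law |
|---|---|---|
| $\gamma<1/2$ | consistent, fluctuations $k^{-1/2}$ | normal |
| $\gamma=1/2$ | consistent, fluctuations $k^{-1/2+o(1)}$ | normal |
| $1/2<\gamma<1$ | consistent, fluctuations $k^{\gamma-1+o(1)}$ | stable, index $1/\gamma$ |
| $\gamma=1$ | consistent | stable, index 1, for $1/(1-\hat\gamma)$ |
| $1<\gamma\le2$ | $1-\hat\gamma$ of order $k^{1-\gamma+o(1)}$ | reciprocal of a positive stable variable |
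| $\gamma>2$ | $1-\hat\gamma$ of order $k^{-1}$ | ratio of two Poisson series |

Stable limits for L-statistics of independent heavy-tailed variables are known; see Barczyk, Janssen and Pauly (2011). In our setting the tail estimates for the array of maxima have to be derived from the first-order condition, under dependence. Moreover, for $\gamma\ge1$ the estimator is governed by a combination of L-statistics in which the stable terms cancel.

Section 2 contains the conditions and results. Section 3 draws a consequence for the comparison with the peaks-over-threshold (POT) method. The proofs are in Section 4.

## 2. The estimators and their limit laws

Let $\tilde X_1,\tilde X_2,\dots$ be strictly stationary. Let $F_j$ be the distribution function of $\max(\tilde X_1,\dots,\tilde X_j)$, and put $F=F_1$. The block maxima are
$$X_i=\max_{(i-1)m<j\le im}\tilde X_j,\qquad i=1,\dots,k.$$
Limits are taken along a sequence of pairs with $k\to\infty$ and $m\to\infty$, and $n=km$. We write $x_\pm=\max(\pm x,0)$ and $h_\gamma(x)=(x^\gamma-1)/\gamma$. Formulas at $\gamma=0$ are read by continuity.

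**Condition 2.1** (First-order condition). For some $\gamma\in\mathbb R$, $a_j>0$ and $b_j$, as $j\to\infty$,
$$F_j(a_jy+b_j)\to G_\gamma(y)=\exp\{-(1+\gamma y)^{-1/\gamma}\},\qquad 1+\gamma y>0.$$

We may and do take $b_j=F_j^{\leftarrow}(e^{-1})$. Let $\alpha(\ell)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $j$, $A\in\sigma(\tilde X_i:i\le j)$ and $A'\in\sigma(\tilde X_i:i\ge j+\ell)$.

**Condition 2.2** (Mixing). There are integers $\ell=\ell_n\ge1$ with $\ell/m\to0$ and $k\alpha(\ell)\to0$.

For independent observations this always holds, with $\ell=1$.

Put $Y_i=(X_i-b_m)/a_m$ and $Y=Y_1$. Let $H$ be the distribution function of $Y$, which depends on $n$, and let $\bar H=1-H$. For $\gamma>0$ put $d_n=b_n/a_m$. Define
$$c_n=\begin{cases}\sqrt k,&\gamma<1/2,\\ \{kE\min(Y_+,d_n)^2\}^{1/2},&\gamma=1/2,\\ d_n,&\gamma>1/2,\end{cases}\qquad z_n=\begin{cases}c_n,&\gamma<1,\\ \sqrt k,&\gamma\ge1.\end{cases}$$
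Lemma 4.3 shows that $c_n=k^{\max(\gamma,1/2)+o(1)}$.

**Condition 2.3** (Lower tail). With $Z_n=\min(Y_-,z_n)$, the variables $Z_n+kz_n^{-2}Z_n^2$ are uniformly integrable.

For $\gamma<1/2$ this says that $\min(Y_-^2,k)$ is uniformly integrable. The condition is usually automatic.

**Proposition 2.1.** *Assume Conditions 2.1 and 2.2.*

1. *If $\ell\log k=O(m)$, then Condition 2.3 holds.*
2. *For independent observations, Condition 2.3 holds for all sequences $(k,m)$ if and only if $E(\tilde X_1)_-^\delta<\infty$ for some $\delta>0$.*
3. *For independent observations and a given sequence $(k,m)$, Condition 2.3 holds for all $F$ in the domain of attraction of $G_\gamma$ if and only if $\log k=O(m)$.*

Let $X_{1,k}\le\dots\le X_{k,k}$ be the ordered maxima, and put
$$\beta_r=\frac1k\sum_{i=1}^k\frac{(i-1)\cdots(i-r)}{(k-1)\cdots(k-r)}X_{i,k},\qquad D_r(\xi)=\frac{(r+1)^\xi\Gamma(1-\xi)-1}{\xi},\quad \xi<1.$$
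Define $\Phi(\xi,\sigma,\mu)=(\mu+\sigma D_r(\xi))_{r=0,1,2}$ and
$$g(\xi)=\frac{D_2(\xi)-D_0(\xi)}{D_1(\xi)-D_0(\xi)}=\frac{3^\xi-1}{2^\xi-1}=1+\frac{\int_2^3u^{\xi-1}du}{\int_1^2u^{\xi-1}du}.$$
Logarithmic differentiation of the last ratio shows that $g'>0$. Also $g(-\infty)=1$, $g(1)=2$ and $g'(1)=\log(27/16)$. Hence $\Phi$ is a diffeomorphism from $(-\infty,1)\times(0,\infty)\times\mathbb R$ onto $\{t:0<t_2-t_1<t_1-t_0\}$. The PWM estimators are
$$(\hat\gamma,\hat a,\hat b)=\Phi^{-1}(\beta_0,2\beta_1,3\beta_2).$$
Every limit statement about them includes the assertion that they are defined with probability tending to one.

Finally, put
$$T_r=\frac{(r+1)\beta_r-b_m}{a_m},\qquad t_r=c_n-\int_{-z_n}^{c_n}H(y)^{r+1}dy.$$
Thus $t_r$ is the expected maximum of $r+1$ independent copies of $Y$ censored to $[-z_n,c_n]$. Write $\theta_0=(\gamma,1,0)$ and
$$\hat\theta=\Big(\hat\gamma,\frac{\hat a}{a_m},\frac{\hat b-b_m}{a_m}\Big)=\Phi^{-1}(T_0,T_1,T_2),\qquad\theta_n=\Phi^{-1}(t_0,t_1,t_2).$$
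The first coordinate of $\theta_n$ is denoted by $\gamma_n$, and the Jacobian of $\Phi$ at $\theta_0$ by $\dot\Phi$.

### 2.1. Limit laws under the first-order condition

For $\gamma<1/2$, with $B$ a Brownian bridge, let
$$Q_r=(r+1)\int G_\gamma^r(y)B(G_\gamma(y))\,dy=(r+1)\int_0^1s^{r-1}(-\log s)^{-1-\gamma}B(s)\,ds.$$
For $\gamma\ge1/2$ let $Q_r=(r+1)S_\gamma$. Here $S_{1/2}$ is standard normal, and for $\gamma>1/2$ the variable $S_\gamma$ is stable with
$$\log Ee^{iuS_\gamma}=\int_0^\infty\{e^{iux}-1-iu\min(x,1)\}\,\nu(dx),\qquad \bar\nu(x):=\nu(x,\infty)=x^{-1/\gamma}.$$
For $\gamma\le1/2$ we set $\nu=0$. Write $Q=(Q_0,Q_1,Q_2)$.

**Theorem 2.1.** *Under Conditions 2.1–2.3, for every $\gamma\in\mathbb R$,*
$$\frac k{c_n}(T_r-t_r)\to^dQ_r,\qquad\text{jointly for }r=0,1,2,\dots$$

**Theorem 2.2.** *Assume Conditions 2.1 and 2.2 with $\gamma<1$.*

1. *If Condition 2.3 holds, then $\theta_n\to\theta_0$ and*
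$$\frac k{c_n}(\hat\theta-\theta_n)\to^d\dot\Phi^{-1}Q.\tag{2.1}$$
*For $1/2\le\gamma<1$ the first coordinate of the limit is $\kappa(\gamma)S_\gamma$, where*
$$\kappa(\gamma)=\frac{\gamma(2^{\gamma+1}-3^\gamma-1)}{\Gamma(1-\gamma)\{(6^\gamma-3^\gamma)\log3-(6^\gamma-2^\gamma)\log2\}}>0.$$
2. *Conversely, let the observations be independent. If (2.1) holds with $\theta_n$ replaced by some constants converging to $\theta_0$, then Condition 2.3 holds.*

**Remark 2.1.** By part 1, $(k/c_n)(\hat\gamma-\gamma)$ converges in distribution exactly when $(k/c_n)(\gamma_n-\gamma)$ converges. Conditions 2.1, 2.5 and 3.3 of Bücher and Zanger (2023) imply our three conditions, and under them censoring changes $t_r$ by $o(k^{-1/2})$. Their result for disjoint blocks of a stationary series is therefore a special case.

For $\gamma\ge1$ put
$$u_n=\int_{-z_n}^{c_n}H\bar H\,dy,\qquad w_n=\int_{-z_n}^{c_n}H\bar H^2dy.$$
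Let $\tau_1<\tau_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$.

**Theorem 2.3.** *Assume Conditions 2.1–2.3 with $\gamma\ge1$. Then $\hat\gamma\to^P1$, and the following hold.*

1. *If $\gamma=1$, then $u_n(1-\hat\gamma)\to^P1$ and*
$$\frac k{c_n}\Big(\frac1{1-\hat\gamma}-\frac1{1-\gamma_n}\Big)\to^dS_1.$$
2. *If $1<\gamma\le2$, then*
$$g'(1)\frac{c_n}{kw_n}(1-\hat\gamma)\to^d\Big(\sum_{j\ge1}\tau_j^{-\gamma}\Big)^{-1}.$$
*Here $w_n\to\int G_\gamma(1-G_\gamma)^2dy$ if $\gamma<2$, and $w_n=k^{o(1)}$ if $\gamma=2$.*
3. *If $\gamma>2$, then*
$$g'(1)\,k(1-\hat\gamma)\to^d\frac{2\sum_{j\ge1}(j-1)\tau_j^{-\gamma}}{\sum_{j\ge1}\tau_j^{-\gamma}}.$$

### 2.2. Explicit rates and bias

A second-order condition makes $c_n$ and $\theta_n$ explicit. Let $V=(-1/\log F)^{\leftarrow}$.

**Condition 2.4** (Second-order condition). The observations are independent. There are $\rho\le0$, a positive function $a$ and a positive or negative function $A$ tending to zero such that, for all $x>0$,
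$$\lim_{t\to\infty}\frac1{A(t)}\Big\{\frac{V(tx)-V(t)}{a(t)}-h_\gamma(x)\Big\}=\Psi_{\gamma,\rho}(x):=\int_1^xs^{\gamma-1}h_\rho(s)\,ds.$$

In this case $b_m=V(m)$ and we take $a_m=a(m)$. Let $I=(I_0,I_1,I_2)$, where $I_r=\{D_r(\gamma+\rho)-D_r(\gamma)\}/\rho$, read as $D_r'(\gamma)$ if $\rho=0$. Put
$$s_k=\begin{cases}\sqrt k,&\gamma<1/2,\\ \tfrac12\sqrt{k/\log k},&\gamma=1/2,\\ \gamma k^{1-\gamma},&1/2<\gamma<1.\end{cases}$$

**Theorem 2.4.** *Assume Condition 2.4 with $\gamma<1$, and let $s_kA(m)\to\lambda\in\mathbb R$. Then*
$$s_k(\hat\theta-\theta_0)\to^d\dot\Phi^{-1}(Q-EQ+\lambda I).$$

The case $\gamma<1/2$ is Theorem 2.3 of Ferreira and de Haan (2015).

**Remark 2.2.** Let $K_{k,\xi}$ be the distribution function of $\hat\gamma$ for $k$ independent maxima with law exactly $G_\xi$. The proof of Theorem 2.4 also applies to $F=G_\gamma$, with $A=0$ and $m=k$. So if $\lambda=0$, then $s_k(\hat\gamma-\gamma)$ has the same continuous limit law as in the exact model, and $K_{k,\gamma}(\hat\gamma)$ is asymptotically uniform. The set $\{\xi<1:p/2\le K_{k,\xi}(\hat\gamma)\le1-p/2\}$ thus has asymptotic coverage $1-p$ for every $\gamma<1$. One need not know on which side of $1/2$ the index lies.

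### 2.3. High quantiles

Let $x_n=F^{\leftarrow}(1-p_n)$ and $y_n=-1/\{m\log(1-p_n)\}$. Estimate $x_n$ by $\hat x=\hat b+\hat a\,h_{\hat\gamma}(y_n)$.

**Theorem 2.5.** *Assume the conditions of Theorem 2.4 with $1/2\le\gamma<1$ and $\rho<0$. If $y_n\to\infty$ and $\log y_n=o(s_k)$, then*
$$\frac{s_k}{\log y_n}\Big(\frac{\hat x}{x_n}-1\Big)=s_k(\hat\gamma-\gamma)+o_P(1).$$

## 3. Comparison with the POT method

For $\gamma<1/2$, the PWM estimator of Hosking and Wallis (1987), based on the $k$ largest of $n$ independent observations, has asymptotic variance
$$\sigma^2_{\rm POT}(\gamma)=\frac{(1-\gamma)(2-\gamma)^2(1-\gamma+2\gamma^2)}{(1-2\gamma)(3-2\gamma)};$$
see de Haan and Ferreira (2006), Theorem 3.6.1. Let $\sigma^2_{\rm BM}(\gamma)$ be the variance of the first coordinate of the limit in (2.1).

From a numerical evaluation, Ferreira and de Haan (2015) report that $\sigma^2_{\rm BM}<\sigma^2_{\rm POT}$ on all of $[-1,1/2)$; see also Bücher and Zhou (2021). The constant $\kappa$ of Theorem 2.2 shows that the order is reversed near the right endpoint.

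**Proposition 3.1.** *As $\gamma\uparrow1/2$,*
$$\frac{\sigma^2_{\rm BM}(\gamma)}{\sigma^2_{\rm POT}(\gamma)}\to\frac{64}9\kappa(1/2)^2=1.054\ldots$$

## 4. Proofs

The letter $C$ denotes constants that do not depend on $n$, and inequalities are meant for large $n$. Conditions 2.1 and 2.2 are in force. When an auxiliary constant is sent to its limit after $n\to\infty$, we use Billingsley (1999), Theorem 3.2.

We need the inequality of Volkonskii and Rozanov (1959). Let $\zeta_1,\dots,\zeta_j$ be complex variables of modulus at most one that depend on successive groups of observations, at least $\ell$ apart. Then
$$\Big|E\prod\zeta_i-\prod E\zeta_i\Big|\le16j\alpha(\ell).\tag{4.1}$$
Together with the familiar Fourier representation of a Gaussian kernel, it gives a Chebyshev inequality that needs no higher moments.

**Lemma 4.1.** *Let $\xi_i$ be a fixed function of the observations in block $i$, with values in a separable Hilbert space and mean zero. With an absolute constant $C$, for all $x>0$,*
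$$P\Big(\Big\|\sum_{i=1}^k\xi_i\Big\|>x\Big)\le C\{kx^{-2}E\|\xi_1\|^2+k\alpha(\ell)\}.$$

*Proof.* It suffices to treat the sum $S$ over the even indices, or over the odd ones. Let $S^*$ be the corresponding sum of independent copies. In finite dimension, $\exp(-\|v\|^2/2)=E\exp(i\langle N,v\rangle)$ with $N$ standard normal. Applying (4.1) for each value of $N$ gives
$$Ee^{-\|S\|^2/(2x^2)}\ge Ee^{-\|S^*\|^2/(2x^2)}-16k\alpha(\ell)\ge1-\frac{kE\|\xi_1\|^2}{2x^2}-16k\alpha(\ell).$$
The left side is at most $1-(1-e^{-1/2})P(\|S\|>x)$. The bound is free of the dimension, so the general case follows by taking increasing projections. ∎

The next lemma follows the classical blocking argument of Loynes (1965) and Leadbetter (1974).

**Lemma 4.2.**

1. *For $i\le j$, $\;0\le F_i-F_j\le(1-i/j)(1-F_j)$.*
2. *For each $R\ge1$, $\;\sup_{j\le Rk}\sup_x|F_{mj}(x)-F_m(x)^j|\to0$.*
3. *For each $\delta>0$ there is $C$ such that, for all $1\le i\le j$,*
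$$C^{-1}(j/i)^{\gamma-\delta}\le a_j/a_i\le C(j/i)^{\gamma+\delta},\qquad0\le b_j-b_i\le Ca_i(j/i)^{\gamma_++\delta}.$$
*If $\gamma>0$, then $b_j\sim a_j/\gamma$.*

*Proof.* 1. Put $F_0=1$. By stationarity, $F_j(x)-F_{j+1}(x)=P(\tilde X_1,\dots,\tilde X_j\le x<\tilde X_{j+1})$ is nonincreasing in $j$. So $1-F_j(x)$ is concave in $j$, and $1-F_i\ge(i/j)(1-F_j)$.

2. Put $q=1-F_m(x)$ and $\varepsilon=\ell/m$. Delete the last $\ell$ observations from each of $j$ blocks, and let $F^*$ be the distribution function of the maximum of the rest. By (4.1), $|F^*-F_{m-\ell}^j|\le16j\alpha(\ell)$. By part 1, both $F^*-F_{mj}$ and $F_{m-\ell}^j-F_m^j$ lie in $[0,j\varepsilon q]$ at $x$. This settles the case $jq\le\varepsilon^{-1/2}$. Otherwise $F_{mj}(x)$ and $F_m(x)^j$ are both at most $\exp\{-(1-\varepsilon)\varepsilon^{-1/2}\}+16j\alpha(\ell)$.

3. Condition 2.2 implies $\alpha(i)\to0$. So the argument for part 2, with gaps $\lfloor\sqrt i\rfloor$, gives $\sup_x|F_{ij}-F_i^j|\to0$ as $i\to\infty$, for fixed $j$. Together with part 1 this yields
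$$F_{\lfloor ts\rfloor}(a_{\lfloor t\rfloor}y+b_{\lfloor t\rfloor})\to G_\gamma(y)^s,\qquad t\to\infty,$$
first for rational $s>0$ and then, by monotonicity, for all $s>0$. By convergence of types,
$$a_{\lfloor ts\rfloor}/a_{\lfloor t\rfloor}\to s^\gamma,\qquad(b_{\lfloor ts\rfloor}-b_{\lfloor t\rfloor})/a_{\lfloor t\rfloor}\to h_\gamma(s).$$
The bounds on $a_j/a_i$ are now Potter's [Bingham, Goldie and Teugels (1987), Theorem 1.5.6]. Summing $b_{2i}-b_i\le Ca_i$ dyadically gives the bound on $b_j-b_i$. The last claim follows from de Haan and Ferreira (2006), Theorem B.2.2. ∎

Let $Y_i'$ be defined like $Y_i$, but from the first $m-\ell$ observations of block $i$. Then (4.1) applies to functions of the $Y'_i$. By Lemma 4.2.1, $Y'=Y_1'$ satisfies
$$Y'\le Y,\qquad P(Y'\le y<Y)\le(\ell/m)\bar H(y).\tag{4.2}$$

**Lemma 4.3.**

1. *For $0<p<1/\gamma_+$, $\;\bar H(y)\le Cy^{-p}+o(1/k)$, uniformly in $y>0$.*
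2. *Let $\gamma>0$. Then $d_n=k^{\gamma+o(1)}$ and $k\bar H(d_nx)\to x^{-1/\gamma}$ for $x>0$. For $p>1/\gamma$, $\;k\bar H(d_nx)\le Cx^{-p}$ on $(0,1]$.*
3. *For every $\gamma$, $\;c_n=k^{\max(\gamma,1/2)+o(1)}$ and $k\bar H(c_nx)\to\bar\nu(x)$ for $x>0$. If $\gamma\ge1/2$, then $k/c_n^2\to0$ and*
$$\frac k{c_n^2}E\min(Y_+,c_n)^2=\int_0^12xk\bar H(c_nx)\,dx\to\omega_\gamma,\tag{4.3}$$
*where $\omega_{1/2}=1$ and $\omega_\gamma=\int_0^12x\bar\nu(x)\,dx$ for $\gamma>1/2$.*

*Proof.* Since $F_{mj}(b_{mj})\ge e^{-1}$, Lemma 4.2.2 gives $F_m(b_{mj})^j\ge e^{-2}$. Hence, for each integer $R$ and all large $n$,
$$1-F_m(b_{mj})\le2/j,\qquad1\le j\le Rk.\tag{4.4}$$

1. By Lemma 4.2.3, $(b_{mj}-b_m)/a_m\le C_1j^{1/p}$. For $y\ge C_1$, use (4.4) with $j=\min(\lfloor(y/C_1)^p\rfloor,Rk)$. This gives $\bar H(y)\le4(C_1/y)^p+2/(Rk)$, which is trivial for $y<C_1$. The constant $C_1$ does not depend on $R$, and $R$ is arbitrary.

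2. Lemma 4.2.3 gives the order of $d_n$ and shows that $b_m/b_n\to0$. Therefore
$$H(d_nx)^k=F_n(b_m+b_nx)+o(1)\to\exp(-x^{-1/\gamma}),$$
which gives the limit.

Next, $b_m>0$ and $b_{mj}\le C_2b_n(j/k)^{1/p}$ for $1\le j\le k$, with $C_2\ge1$. Take $j=\lfloor k(x/C_2)^p\rfloor$. If $j\ge1$, then (4.4) gives $k\bar H(d_nx)\le2k/j\le4(C_2/x)^p$. If $j=0$, then $k<(C_2/x)^p$.

3. For $\gamma<1/2$ use part 1 with $p>2$. For $\gamma>1/2$ use part 2 with $p<2$ and dominated convergence.

Let $\gamma=1/2$. By Fatou's lemma,
$$\frac{c_n^2}k=\int_0^{d_n}2y\bar H(y)\,dy\to\infty,\qquad\frac{c_n^2}{d_n^2}=\int_0^12xk\bar H(d_nx)\,dx\to\infty.$$
The first integral is $k^{o(1)}$, by part 1 with $p$ close to 2. The second relation and part 2 give $k\bar H(c_nx)\to0$. Finally, the left side of (4.3) exceeds 1 by
$$\frac k{c_n^2}\int_{d_n}^{c_n}2y\bar H(y)\,dy\le\frac{R^2d_n^2}{c_n^2}k\bar H(d_n)+k\bar H(Rd_n)\to R^{-2},$$
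for every $R\ge1$. ∎

Since $P(Z_n=z_n)\to0$, Condition 2.3 implies
$$kH(-z_n)=E[kz_n^{-2}Z_n^2;\,Z_n=z_n]\to0.\tag{4.5}$$

**Proof of Proposition 2.1.** Uniform integrability of $\min(Y_-^2,k)$ implies Condition 2.3. Indeed $\sqrt k\le z_n\le k$, so
$$kz_n^{-2}Z_n^2\le\min(Y_-^2,k),\qquad Z_n\le1+\min(Y_-^2,k).$$

Fix $R\ge1$ and put $\varepsilon=e^{-8R}$. By tightness there is $K$ with $F_j(b_j-Ka_j)\le\varepsilon$ for all $j\ge1$. For $\ell\le j\le m$, a block contains at least $m/(4j)$ subblocks of length $j$ separated by gaps of length $j$. Removing them one at a time gives
$$F_m(b_j-Ka_j)\le\varepsilon^{m/(4j)}+\alpha(\ell)(1+\varepsilon+\varepsilon^2+\cdots).$$
By Lemma 4.2.3, $(b_m-b_j+Ka_j)/a_m\le C(m/j)^q$ with $q=|\gamma|+1$. Taking $j=\lfloor m/t\rfloor$, we obtain a constant $C_3\ge1$ such that
$$H(-C_3t^q)\le e^{-2Rt}+2\alpha(\ell),\qquad1\le t\le m/\ell.\tag{4.6}$$

1. Choose $R$ with $\ell\log k\le Rm$. At $t=m/\ell$ the right side of (4.6) is $o(1/k)$. By monotonicity, $H(-y)\le\exp\{-2(y/C_3)^{1/q}\}+o(1/k)$ uniformly in $y\ge C_3$. Hence
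$$\lim_{K\to\infty}\limsup_n\int_K^{\sqrt k}2yH(-y)\,dy=0,$$
which is the required uniform integrability.

2. Suppose $E(\tilde X_1)_-^\delta<\infty$. For $C_3\le y\le m^{3q}$, (4.6) with $\ell=R=1$ gives $H(-y)\le\exp\{-2(y/C_3)^{1/(3q)}\}$.

By Lemma 4.2.3, $1/a_m$ and $|b_m|/a_m$ are $O(m^q)$. So for $y\ge m^{3q}$ we have $b_m-a_my\le-\sqrt y$, and
$$H(-y)\le F(-\sqrt y)^m\le y^{-m\delta/4}\le y^{-3}.$$
Thus $\min(Y_-^2,k)$ is uniformly integrable, whatever $k$ is.

Conversely, by (4.5) and $z_n\le k$, Condition 2.3 fails if
$$kF(b_m-a_mk)^m\ge1\quad\text{infinitely often}.\tag{4.7}$$
If no such $\delta$ exists, then $xF(-x)^m$ is unbounded as $x\to\infty$, for every $m$. For large $x$, the choice $k=\lfloor(x+b_m)/a_m\rfloor$ makes the left side of (4.7) at least $xF(-x)^m/(2a_m)$. So for each $m$ some $k\ge m$ satisfies the inequality in (4.7).

3. Sufficiency is part 1. If $(\log k)/m$ is unbounded, take a subsequence along which $\sum k^{-1/m}\le e^{-1}$. Let $F=G_\gamma$ on $[0,\infty)$, so that $a_m=m^\gamma$ and $b_m=h_\gamma(m)$ for $m\ge2$. For each pair in the subsequence put mass $k^{-1/m}$ at $\min(0,b_m-a_mk)$, and put the remaining mass at 0. Then (4.7) holds. ∎

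**Proof of Theorem 2.1.** *Step 1: linearization.* We use the usual expansion of an L-statistic in the empirical distribution function [Serfling (1980), Chapter 8]. Fix $R\ge1$, with $R=1$ if $\gamma\le1/2$. Let $J_n=[-z_n,Rc_n]$, and let $\Omega_R$ be the event that all $Y_i$ lie in $J_n$. By (4.5) and Lemma 4.3.3,
$$\limsup P(\Omega_R^c)\le\bar\nu(R).\tag{4.8}$$

Let $\hat H$ be the empirical distribution function of $Y_1,\dots,Y_k$. The statistic $T_r$ is the average of the maxima of all subsamples of size $r+1$. So on $\Omega_R$,
$$T_r=Rc_n-\int_{J_n}\pi_r\,dy,\qquad\pi_r=\prod_{j=0}^r\frac{k\hat H-j}{k-j}=\prod_{j=0}^r\Big\{\hat H-\frac{j(1-\hat H)}{k-j}\Big\}.$$
The last form shows that $|\pi_r-\hat H^{r+1}|\le C\hat H(1-\hat H)/k$.

Put $v_n=\int_{J_n}H\bar H\,dy$. By Jensen's inequality, $E\int_{J_n}\hat H(1-\hat H)\,dy\le v_n$. Lemma 4.1 in $L^2(J_n)$ gives
$$\int_{J_n}(\hat H-H)^2dy=O_P(v_n/k).\tag{4.9}$$
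By Taylor's formula, therefore,
$$\int_{J_n}|\pi_r-H^{r+1}-(r+1)H^r(\hat H-H)|\,dy=O_P(v_n/k).\tag{4.10}$$
Moreover $v_n\le EZ_n+K+Rc_n\bar H(K)$ for every $K>0$, so $v_n=o(c_n)$.

For an interval $J$ and a bounded function $w$, put
$$L(w,J)=\frac k{c_n}\int_Jw(H-\hat H)\,dy.$$
By Lemma 4.3.3, $(k/c_n)\int_{c_n}^{Rc_n}(1-H^{r+1})\,dy\to(r+1)\int_1^R\bar\nu\,dx$. Hence, on $\Omega_R$,
$$\frac k{c_n}(T_r-t_r)=(r+1)\Big\{L(H^r,J_n)+\int_1^R\bar\nu\,dx\Big\}+o_P(1).\tag{4.11}$$

Note that $L(w,J)=c_n^{-1}\sum_i\{f(Y_i)-Ef(Y)\}$ with $f(x)=\int_Jw(y)1\{y<x\}dy$. The variable $f(Y)$ is a Lipschitz function of $Y^J$, the variable $Y$ censored to $J$. By Lemma 4.1, uniformly in $x>0$,
$$P(|L(w,J)|>x)\le Cx^{-2}kc_n^{-2}\sup_Jw^2\operatorname{Var}(Y^J)+o(1).\tag{4.12}$$

*Step 2: $\gamma<1/2$.* Split $J_n$ at $\pm K$. On the left piece, $\operatorname{Var}(Y^J)\le E(Z_n-K)_+^2$. On the right piece, Lemma 4.3.1 with $p>2$ gives
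$$\operatorname{Var}(Y^J)\le\int_K^{\sqrt k}2y\bar H\,dy\le CK^{2-p}+o(1).$$
By (4.12) and Condition 2.3, both pieces are negligible as $K\to\infty$.

On $[-K,K]$, (4.2) gives $E\{f(Y)-f(Y')\}^2\le4K^2\ell/m$. By Lemma 4.1 we may replace $Y_i$ by $Y_i'$ in the centred sums. By (4.1), applied to characteristic functions, we may then treat the $Y_i'$ as independent. The summands are bounded, $H\to G_\gamma$ uniformly, and $Y'$ converges in law to $G_\gamma$. Lindeberg's theorem gives, jointly in $r$,
$$L(H^r,[-K,K])\to^d\int_{-K}^KG_\gamma^rB(G_\gamma)\,dy.$$
Since $\int\{G_\gamma(1-G_\gamma)\}^{1/2}dy<\infty$, we can let $K\to\infty$.

*Step 3: $\gamma\ge1/2$.* Here $kc_n^{-2}EZ_n^2\to0$. For $\gamma<1$ this holds because $kc_n^{-2}Z_n^2$ is uniformly integrable and tends to zero in probability. For $\gamma\ge1$ it holds because $EZ_n^2$ is bounded. Write
$$L(H^r,J_n)-L(1,[0,Rc_n])=L(H^r,[-z_n,0])-L(1-H^r,[0,K])-L(1-H^r,[K,Rc_n]).$$
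By (4.12), the first two terms on the right are $o_P(1)$. In the third, the weight is at most $r\bar H(K)$, and $kc_n^{-2}E\min(Y_+,Rc_n)^2$ is bounded by (4.3). Letting $K\to\infty$, we obtain
$$L(H^r,J_n)=\sum_i(\eta_i-E\eta_i)+o_P(1),\qquad\eta_i=\min\{(Y_i)_+/c_n,R\}.$$

Define $\eta_i'$ from $Y_i'$ in the same way. By (4.2),
$$kE(\eta_1-\eta_1')^2\le kE(\eta_1^2-\eta_1'^2)\le(\ell/m)kE\eta_1^2\to0,$$
so Lemma 4.1 allows us to replace $\eta_i$ by $\eta'_i$. Also $E\eta_1\le K/c_n+\{\bar H(K)E\eta_1^2\}^{1/2}$ for every $K>0$, so $k(E\eta_1')^2\to0$. By (4.1), the characteristic function of $\sum_i(\eta_i'-E\eta_i')$ is therefore
$$\exp\Big\{\int_0^Riu(e^{iux}-1)\,kP(Y'>c_nx)\,dx\Big\}+o(1).$$
By (4.2), $P(Y'>c_nx)=\{1+O(\ell/m)\}\bar H(c_nx)$ uniformly in $x$.

If $\gamma=1/2$, Lemma 4.3.3 shows that the measure $2xk\bar H(c_nx)\,dx$ on $[0,1]$ converges to the unit mass at 0. The exponent tends to $-u^2/2$, as required.

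If $\gamma>1/2$, the exponent tends to $\int_0^Riu(e^{iux}-1)\bar\nu(x)\,dx$, by Lemma 4.3.2 and dominated convergence. The expression in braces in (4.11) then converges to the law with log characteristic function
$$\int_0^\infty\{e^{iu\min(x,R)}-1-iu\min(x,1)\}\,\nu(dx).$$
Let $R\to\infty$ and use (4.8). ∎

**Proof of Theorem 2.2.** 1. Since $c_n/k\to0$, Lemma 4.3.1 with $p>1$ shows that $\min(Y_+,c_n)$ is uniformly integrable. So is $Z_n$. Hence $t_r\to D_r(\gamma)$ and $\theta_n\to\theta_0$. Theorem 2.1 and the delta method give (2.1).

For $\gamma\ge1/2$ we have $Q=(1,2,3)S_\gamma$. Differentiating $g(\xi)=(t_2-t_0)/(t_1-t_0)$ in the direction $(1,2,3)$ gives
$$\kappa(\gamma)=\frac{2-g(\gamma)}{g'(\gamma)\{D_1(\gamma)-D_0(\gamma)\}},$$
which is the stated expression.

2. Apply the delta method to $\Phi$ and keep the coordinate $r=0$. We obtain constants $\mu_n\to D_0(\gamma)$ with
$$\sum_{i=1}^k\chi_i\to^dQ_0,\qquad\chi_i=(Y_i-\mu_n)/c_n.$$

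We use the necessity part of the limit theorem for triangular arrays [Jacod and Shiryaev (2003), Theorem VII.2.35]. Let the $\chi_i$ be i.i.d. in each row and tend to zero in probability. Suppose their sum converges to an infinitely divisible law with Gaussian variance $\sigma^2$ and Lévy measure $\nu$. Then, with $\psi(x)=\max\{-1,\min(x,1)\}$, the sequence $kE\psi(\chi_1)$ converges and $k\operatorname{Var}\psi(\chi_1)\to\sigma^2+\int\psi^2d\nu$.

Put $Y^*=c_n\psi(\chi_1)$, which is $Y-\mu_n$ censored to $[-c_n,c_n]$. It converges in law to a centred $G_\gamma$ variable $Y^*_\infty$. The theorem just quoted gives $EY^*=O(c_n/k)\to0$ and
$$kc_n^{-2}E(Y^*)^2\to\begin{cases}\operatorname{Var}Q_0=E(Y^*_\infty)^2,&\gamma<1/2,\\ \omega_\gamma,&\gamma\ge1/2.\end{cases}$$
The variables $Y^*_+$ and $Y^*_-$ differ from $\min(Y_+,c_n)$ and $Z_n$, respectively, by at most $|\mu_n|$.

Nonnegative variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable. For $\gamma<1/2$ this applies to $(Y^*)^2$ and gives Condition 2.3.

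Let $\gamma\ge1/2$. The variable $Y^*_+$ is uniformly integrable, by Lemma 4.3.1. Since $EY^*\to0=EY^*_\infty$, we get $EY_-^*\to E(Y_\infty^*)_-$. So $Y^*_-$, and with it $Z_n$, is uniformly integrable. By (4.3) and $k/c_n^2\to0$, we have $kc_n^{-2}E(Y_+^*)^2\to\omega_\gamma$. Hence $kc_n^{-2}E(Y^*_-)^2\to0$, and then $kc_n^{-2}EZ_n^2\to0$. This gives Condition 2.3. ∎

**Proof of Theorem 2.3.** Put $U=T_1-T_0$ and $W=2T_1-T_0-T_2$. Correspondingly, $u_n=t_1-t_0$ and $w_n=2t_1-t_0-t_2$. The estimator is defined when $0<W<U$, and then $g(\hat\gamma)=2-W/U$. The limits found below show that $0<W<U$ with probability tending to one and that $W/U\to^P0$. Thus
$$g'(1)(1-\hat\gamma)=(W/U)\{1+o_P(1)\}.\tag{4.13}$$

*The statistic $U$.* By Theorem 2.1, $(k/c_n)(U-u_n)\to^dS_\gamma$. If $\gamma>1$, the negative half-line contributes $O(1)$ to $u_n$, and Lemma 4.3.2 gives
$$ku_n/c_n\to\int_0^1x^{-1/\gamma}dx=\int\min(x,1)\,\nu(dx).$$
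The points $\tau_j^{-\gamma}$ form a Poisson process with intensity $\nu$. So
$$kU/c_n\to^d\sum_j\tau_j^{-\gamma}.\tag{4.14}$$
If $\gamma=1$, Fatou's lemma gives $u_n\to\infty$ and $ku_n/c_n\to\infty$, so $U/u_n\to^P1$. In this case Lemma 4.3.1 gives $u_n=k^{o(1)}$. For all $\gamma\ge1$, therefore,
$$u_n=k^{\gamma-1+o(1)},\qquad c_n/k=O(u_n),\qquad v_n=O(u_n).$$

*The statistic $W$ for $1\le\gamma\le2$.* By (4.10), on $\Omega_R$,
$$W=\int_{J_n}H\bar H^2dy+\int_{J_n}\bar H(1-3H)(\hat H-H)\,dy+O_P(u_n/k).$$
The first integral is $w_n+O(c_n/k^2)$. The part of the second integral over $[-z_n,0]$ is $O_P(k^{-1/2})$, by (4.12). On $[0,Rc_n]$ we have $H\ge e^{-1}$, so $\bar H^2\le eH\bar H^2$; there we use the Cauchy–Schwarz inequality and (4.9). Altogether,
$$W-w_n=O_P\{k^{-1/2}+u_n/k+(w_nu_n/k)^{1/2}\}.\tag{4.15}$$
By (4.8), this holds without the restriction to $\Omega_R$.

If $\gamma<2$, then $u_n/k\to0$. Lemma 4.3.1 with $p>1/2$ gives $\int_K^{c_n}\bar H^2dy\le CK^{1-2p}+o(1)$. With Condition 2.3 it follows that $w_n\to\int G_\gamma(1-G_\gamma)^2dy$.

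If $\gamma=2$, Fatou's lemma gives $w_n\to\infty$ and $k^2w_n/c_n\to\infty$, so $u_n/k=o(w_n)$. Lemma 4.3.1 with $p$ close to $1/2$ gives $w_n=k^{o(1)}$.

In both cases $W/w_n\to^P1$. Part 2 now follows from (4.13) and (4.14).

*The case $\gamma=1$.* By partial integration and Frullani's formula,
$$w_n\to\int_0^\infty e^{-t}(1-e^{-t})^2t^{-2}dt=3\log3-4\log2=g'(1).$$
So (4.13) gives $u_n(1-\hat\gamma)\to^P1$. By (4.15), $W-w_n=O_P(k^{-1/2+o(1)})$, while $u_n$ and $k/c_n$ are $k^{o(1)}$. Hence
$$\frac k{c_n}\Big(\frac UW-\frac{u_n}{w_n}\Big)\to^d\frac{S_1}{g'(1)}.$$
The function $\phi(x)=1/\{1-g^{-1}(2-1/x)\}$ maps $U/W$ to $1/(1-\hat\gamma)$ and $u_n/w_n$ to $1/(1-\gamma_n)$. Its derivative tends to $g'(1)$ at infinity. The mean value theorem completes part 1.

*The case $\gamma>2$.* Let $N_n(x)=\#\{i:Y_i>c_nx\}$ and $N(x)=\#\{j:\tau_j^{-\gamma}>x\}$. From the formula for $\pi_r$,
$$\frac{kU}{c_n}=\int\frac{(k-N_n)N_n}{k-1}\,dx,\qquad\frac{k^2W}{c_n}=\int\frac{k(k-N_n)N_n(N_n-1)}{(k-1)(k-2)}\,dx.\tag{4.16}$$
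On $\Omega_R$ the integrands vanish outside $[-z_n/c_n,R]$.

For fixed $x>0$, (4.2) shows that replacing the $Y_i$ by the $Y_i'$ leaves $N_n(x)$ unchanged with probability tending to one. By (4.1) and the Poisson limit theorem, the finite-dimensional distributions of $N_n$ converge to those of $N$. Both $N_n$ and $N_n(N_n-1)$ are monotone. Their integrals over $[\varepsilon,R]$ therefore differ from Riemann sums by at most $N_n(\varepsilon)^2$ times the mesh. So the parts of (4.16) over $[\varepsilon,R]$ converge jointly to $\int_\varepsilon^RN\,dx$ and $\int_\varepsilon^RN(N-1)\,dx$.

The interval $[-z_n,0]$ contributes at most $2\int_{-z_n}^0\hat H\,dy=O_P(1)$ to each of $U$ and $W$. This is negligible, since $k^2/c_n\to0$.

The parts of (4.16) over $[0,\varepsilon]$ are both at most $2\int_0^\varepsilon N_n^2dx$, and
$$\int_0^\varepsilon N_n^2dx\le2\int_0^\varepsilon(EN_n)^2dx+2\int_0^\varepsilon(N_n-EN_n)^2dx.$$
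By Lemma 4.3.2, $EN_n(x)\le Cx^{-p}$ on $(0,1]$ for some $p<1/2$. So the first term is at most $C\varepsilon^{1-2p}$. By Lemma 4.1 in $L^2[0,\varepsilon]$, the second exceeds $\delta$ with probability at most $C\varepsilon^{1-p}/\delta+o(1)$.

Letting $\varepsilon\to0$ and $R\to\infty$, we find that the pair in (4.16) converges to
$$\Big(\int_0^\infty N\,dx,\int_0^\infty N(N-1)\,dx\Big)=\Big(\sum_j\tau_j^{-\gamma},\ 2\sum_j(j-1)\tau_j^{-\gamma}\Big).$$
Part 3 follows from (4.13). ∎

**Proof of Theorem 2.4.** Since $|A|$ is regularly varying and $s_kA(m)$ is bounded, $k\le m^C$. So Condition 2.3 holds, by Proposition 2.1.

Lemma 4.2 of Ferreira and de Haan (2015) implies the following. For each $\delta>0$ there are $C$ and $t_*$ such that, for $m,mx>t_*$,
$$\Big|\frac{V(mx)-V(m)}{a(m)}-h_\gamma(x)\Big|\le C|A(m)|\big\{|h_\gamma(x)|+|\Psi_{\gamma,\rho}(x)|+x^{\gamma+\rho}\max(x^\delta,x^{-\delta})\big\}.\tag{4.17}$$
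The expression in braces is at most $Cx^{\gamma_++\delta}$ for $x\ge1$. For $x\le1$ it is bounded by a multiple of a power of $1/x$.

Let $\zeta_r$ have distribution function $e^{-(r+1)/x}$. Then $Y^{(r)}=\{V(m\zeta_r)-V(m)\}/a(m)$ has distribution function $H^{r+1}$. Also $Eh_\gamma(\zeta_r)=D_r(\gamma)$ and $E\Psi_{\gamma,\rho}(\zeta_r)=I_r$.

*The rate.* Let $\gamma\ge1/2$. For small $\delta$ we have $A(m)k^\delta\to0$. So the left side of (4.17) is $o(x^\gamma)$ uniformly on $[1,k]$, and $d_n\sim k^\gamma/\gamma$. For $\gamma=1/2$ we get
$$\frac{c_n^2}k=\int_1^k\{h_{1/2}(x)+o(\sqrt x)\}^2x^{-2}e^{-1/x}dx+O(d_n^2/k)\sim4\log k.$$
Thus $k/c_n\sim s_k$ in all cases.

*The centring.* Recall that $t_r$ is the mean of $Y^{(r)}$ censored to $[-c_n,c_n]$. The event $\{m\zeta_r\le t_*\}$ has probability at most $e^{-m/t_*}$. It contributes $o(1/s_k)$ both to $t_r$ and to $Eh_\gamma(\zeta_r)$. By (4.17) and dominated convergence,
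$$E[Y^{(r)};\,m\zeta_r>t_*]=D_r(\gamma)+A(m)I_r+o(1/s_k).$$
On $\{m\zeta_r>t_*\}$ the negative part of $Y^{(r)}$ has bounded fourth moment. So censoring at $-c_n$ changes this expectation by $O(c_n^{-3})=o(1/s_k)$.

Censoring at $c_n$ lowers it by $c_n\int_1^\infty\{1-H(c_nx)^{r+1}\}dx$. We claim that $k\bar H(c_nx)\le Cx^{-p}$ for all $x\ge1$ and some $p>1$. Under independence (4.4) holds for all $j$, so Lemma 4.3.1 holds without the term $o(1/k)$. With $p=2$ this proves the claim for $\gamma<1/2$. For $\gamma\ge1/2$ it follows from $k\bar H(c_nx)\le n\{1-F(b_nx)\}$ and Potter's bound for $1-F$. Hence
$$k\int_1^\infty\{1-H(c_nx)^{r+1}\}dx\to(r+1)\int_1^\infty\bar\nu\,dx=EQ_r.$$

Altogether, $s_k\{t_r-D_r(\gamma)\}\to\lambda I_r-EQ_r$. Theorem 2.1 and the delta method finish the proof. ∎

**Proof of Theorem 2.5.** We have $x_n=V(my_n)$. Since $\rho<0<\gamma$, (4.17) with $\delta<|\rho|$ gives
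$$(x_n-b_m)/a_m=(y_n^\gamma-1)/\gamma+O(y_n^\gamma/s_k).$$
By Theorem 2.4 and $\log y_n=o(s_k)$,
$$(\hat x-b_m)/a_m=(y_n^{\hat\gamma}-1)/\gamma+O_P(y_n^\gamma/s_k).$$
Subtract, and divide by $x_n/a_m\sim y_n^\gamma/\gamma$. The result follows from $y_n^{\hat\gamma-\gamma}-1=(\hat\gamma-\gamma)(\log y_n)\{1+o_P(1)\}$. ∎

**Proof of Proposition 3.1.** As $\gamma\uparrow1/2$,
$$\operatorname{Var}Q_0=\frac{\Gamma(1-2\gamma)-\Gamma(1-\gamma)^2}{\gamma^2}\sim\frac4{1-2\gamma}.$$
By Minkowski's inequality, the standard deviation of $Q_r-(r+1)Q_0$ is at most
$$r(r+1)\int G_\gamma^{1/2}(1-G_\gamma)^{3/2}dy=r(r+1)\int_0^\infty e^{-t/2}(1-e^{-t})^{3/2}t^{-1-\gamma}dt,$$
which stays bounded. Since $\dot\Phi^{-1}$ is continuous at $\gamma=1/2$, it follows that $(1-2\gamma)\sigma^2_{\rm BM}\to4\kappa(1/2)^2$. On the other hand $(1-2\gamma)\sigma^2_{\rm POT}\to9/16$. Finally,
$$\kappa(1/2)=\frac{2\sqrt2-\sqrt3-1}{2\sqrt\pi\{(\sqrt6-\sqrt3)\log3-(\sqrt6-\sqrt2)\log2\}}=0.3851\ldots\qquad∎$$
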